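# The number of terms in multi-term disjunctions for mixed-integer recourse: a threshold at $n+1$ and a trade-off with first-stage branching

Claude

*Autonomous unpublished manuscript*

**Abstract** The Ancestral Benders' cutting plane algorithm convexifies the second stage of a stochastic mixed-integer program with parametric cuts, whose disjunctions are the leaves of variable-branching trees. This paper determines how many terms these disjunctions need. We consider bounded problems with relatively complete recourse and $n\ge2$ integer recourse variables, each of range at most $U\ge4$. With $n+1$ terms, $O(nU^2\log(1/\epsilon))$ rounds of cuts reduce the gap between the linear relaxation and the convex envelope of the recourse function by a factor $\epsilon$, whatever the data. With $n$ terms, no number of rounds depending only on $n$ and $U$ closes any fixed fraction of the gap, and on a fixed instance the gap after $t$ rounds can be of order $1/t$. For fixed $n$, small $\epsilon$, and $k$ terms with $n+1\le k\le c_nU^{n-1}$, the worst-case number of rounds is $\Theta(U^2k^{-2/(n-1)}\log(1/\epsilon))$. Finite convergence on all instances takes $\Theta(U^{n-1})$ terms. Finally, for an explicit family of instances and high accuracy, we determine the smallest first-stage tree as a joint function of the numbers of terms and rounds, up to factors depending only on $n$. All bounds on convergence count rounds of cuts, not running time.

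**Keywords** Two-stage stochastic mixed-integer programs · Multi-term disjunctive cut · Benders' decomposition · Rate of convergence

**Mathematics Subject Classification** 90C15 · 90C11 · 90C57

## 1 Introduction

Many decomposition methods for stochastic mixed-integer programs (SMIPs) strengthen the second-stage linear program with cuts that remain valid as the first-stage decision changes. Such parametric cuts have been obtained from disjunctions [17–19] and from Gomory's method [11, 21]. For general integer variables in both stages, Qi and Sen [16] proposed the Ancestral Benders' cutting plane (ABC) algorithm. It branches on the first stage, convexifies each scenario over the box of the current node, and passes the cuts on to the descendants of that node.

The disjunctions in the ABC algorithm have many terms because two are known to be too few. With binary variables, two-term disjunctions give the convex hull in finitely many rounds [1, 2]. With general integers, Owen and Mehrotra [15] proved convergence in the limit, but finite convergence can fail. Chen et al. [5] restored it by letting a tree of disjunctions grow without a preset limit. The cut generation linear program grows with this tree, and trees with more than 9000 leaves are reported in [16]. Both convexification schemes of [16] allow the tree to be truncated.

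This suggests two questions. What does each additional term buy? And can first-stage branching make up for missing terms?

We answer the first question in Theorem 1. Suppose there are $n\ge2$ integer recourse variables of range at most $U\ge4$, and at most $k$ terms per disjunction. The table gives the worst-case number of rounds needed to reduce the gap to the convex envelope by a small factor $\epsilon$. Constants in the table may depend on $n$.

| Number of terms | Worst-case number of rounds |
|---|---|
| $2\le k\le n$ | unbounded |
| $n+1\le k\le c_nU^{n-1}$ | $\Theta(U^2k^{-2/(n-1)}\log(1/\epsilon))$ |
| $k\ge2(U+1)^{n-1}$ | one, even for $\epsilon=0$ |

Thus linear convergence begins at $n+1$ terms for every $U$, whereas finite convergence needs order $U^{n-1}$ terms. The shape of the tree also matters. A single path with $n+1$ leaves gives a linear rate, but trees of depth $n-1$, with up to $2^{n-1}$ leaves, do not.

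Theorem 2 answers the second question for an explicit family of instances, at high accuracy. Each term up to the $(n+1)$st removes one dimension of enumeration from the first-stage tree. After that, terms and first-stage nodes can be exchanged in inverse proportion.

The closest earlier work is that of Basu et al. [3] on two-term variable disjunctions. Their Theorem 2.4 gives an instance on which exact cutting plane proofs are infinite, although $O(\log(1/\epsilon))$ cuts reach accuracy $\epsilon$. Their Theorem 2.9 gives a family that needs exponentially many cuts in the encoding length, which anticipates the case $k=2$ of the first row above. For disjunctions in arbitrary directions, convergence in the limit is proved in [10], finite rank is characterized in [9], and the number of terms needed for finite convergence is studied in [8, 13]. Bhardwaj and Narayanan [4] bound the split rank by repeatedly halving a violation, again using arbitrary directions. Multi-term disjunctions are studied computationally in [6, 14]. We know of no earlier result that gives the rate of convergence as a function of the size of the branching tree.

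Our lower bounds use a general-integer version of Jeroslow's knapsack [12]. They follow the method of Cook et al. [7], in which a point of positive height is shown to survive each round. Here the heights are governed by random walks on the integer points of the optimal face.

To state the problem, let $X_L=\{x:Ax\le b\}$, and let $X\subseteq X_L$ impose integrality on some components of $x$. We consider

$$\min_{x\in X\cap Q_1}\ c^\top x+\sum_{\omega\in\Omega}p(\omega)f(x,\omega),\tag{1}$$

where

$$f(x,\omega)=\min\{g(\omega)^\top y+g'(\omega)^\top v:\ W(\omega)y+W'(\omega)v\ge r(\omega)-T(\omega)x,\ (y,v)\in Q_2,\ y\in\mathbb Z^n\}.\tag{2}$$

The variables $v$ are continuous. We make the following assumptions.

- **A1** $Q_1$ and $Q_2$ are bounded boxes. Each of the $n\ge2$ variables $y_j$ has integer bounds that differ by at most $U\ge1$.
- **A2** The set $\Omega$ is finite.
- **A3** Problem (2) is feasible for all $x\in X_L\cap Q_1$ and $\omega\in\Omega$.

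Section 2 defines rounds of cuts. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats first-stage branching, and Section 6 gives two examples.

## 2 Rounds of parametric cuts in the ABC algorithm

A node of the first-stage tree is a box $Q\subseteq Q_1$. We write $D(Q)=X_L\cap Q$ and assume that this set is nonempty. The linear relaxation of scenario $\omega$ at the node is

$$\mathcal Z(Q,\omega)=\{(x,y,v):x\in D(Q),\ (y,v)\in Q_2,\ T(\omega)x+W(\omega)y+W'(\omega)v\ge r(\omega)\}.$$

The algorithm tightens this set with parametric cuts and then derives Benders' cuts by linear programming duality.

From now on, a *box* in $y$-space is a product of closed intervals whose endpoints are integers or infinite. A *disjunction* $\mathcal D$ is a finite family of boxes, called its *terms*, which together contain $\mathbb Z^n$. It is a *tree disjunction* if its terms are the leaves of a tree built from splits $y_j\le a\ \vee\ y_j\ge a+1$. Every leaf counts as a term, whether fathomed or not. Our upper bounds use only tree disjunctions, and our lower bounds hold for all disjunctions.

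Let $P$ be a polytope whose points $w$ have $y$ among their coordinates, and let $P_I=\operatorname{conv}\{w\in P:y\in\mathbb Z^n\}$. A *cut* from $\mathcal D$ is any inequality valid for

$$P_{\mathcal D}=\operatorname{conv}\bigcup_{B\in\mathcal D}\{w\in P:y\in B\}.$$

Thus the cut generation problem may use separate multipliers on every row of every term. For a given $k\ge2$, define

$$P^0=P,\qquad P^{t+1}=\bigcap_{|\mathcal D|\le k}(P^t)_{\mathcal D}.\tag{3}$$

Only finitely many different sets occur in each intersection, so $P^t$ is a polytope. It contains $P_I$, and $P\subseteq\tilde P$ implies $P^t\subseteq\tilde P^t$.

Let $f_Q^t(x,\omega)$ and $\bar f_Q(x,\omega)$ be the minimum second-stage cost at a given $x$ over $\mathcal Z(Q,\omega)^t$ and $\mathcal Z(Q,\omega)_I$, respectively. By A3, both are finite, convex and polyhedral on $D(Q)$. The function $\bar f_Q$ is the convex envelope of $f$ over $D(Q)$, and it is the best approximation that these cuts can give. It equals $f$ at the extreme points of $D(Q)$. It may be smaller elsewhere, and that gap must be closed by other means, such as branching or the scaled cuts of [20]. The initial gap is

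$$\Gamma(Q,\omega)=\max_{x\in D(Q)}\big(\bar f_Q(x,\omega)-f_Q^0(x,\omega)\big).$$

A *round* adds any number of cuts, each derived from the relaxation at the start of the round and a disjunction with at most $k$ terms. Inheritance cannot improve on (3).

**Proposition 1** *Suppose that each scenario receives at most $t$ rounds along the path from the root to the node $Q$. Then every Benders' cut at this node, inherited or not, is at most $\sum_\omega p(\omega)f_Q^t(x,\omega)$ on $D(Q)$.*

*Proof* The linear relaxation of every ancestor contains $\mathcal Z(Q,\omega)$. By monotonicity and induction, the relaxation held after $i$ rounds on the path contains $\mathcal Z(Q,\omega)^i$. A Benders' cut underestimates the expected value function of such relaxations. ∎

In particular, a lower bound on rounds is also a lower bound on the number of cuts in any sequential scheme.

## 3 Approximations using disjunctions with few terms

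In this section $P$ is a polytope on which $y\in[0,U]^n$, as can be arranged by an integer translation. We fix an affine function $h$ with $h\le0$ on $P_I$, and a number $\Gamma\ge0$ with $h\le\Gamma$ on $P$.

### 3.1 Convexification along a single path

Call a box $B$ *safe* if $h\le0$ on $\{w\in P:y\in B\}$. Call it *$s$-far* from $z\in\mathbb Z^n$ if, for some $j$, every $y\in B$ has $|y_j-z_j|\ge s$. The following procedure isolates $z$ in a safe term by solving one linear program.

**Algorithm 1** Path disjunction at $z$

1. Maximize $h$ over $\{w\in P:y=z\}$. If this problem is feasible, take dual multipliers $\pi$ with $h(w)\le\pi^\top(y-z)$ on $P$. Otherwise take $\pi$ with $\pi^\top(y-z)>0$ on $P$.
2. Choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_j\pi_j\ge0$.
3. Return $B_0=\{y:\sigma_i(y_i-z_i)\le0\text{ for all }i\}$ and, for $j=1,\dots,n$,
$$B_j=\{y:\sigma_i(y_i-z_i)\le0\text{ for }i<j,\ \ \sigma_j(y_j-z_j)\ge1\}.$$

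The multipliers in Step 1 exist because the maximum, when there is one, is nonpositive.

**Proposition 2** *Let $z\in\mathbb Z^n$ and let $s\ge1$ be an integer. There are tree disjunctions with*

*(a) $n+1$ terms, each safe or $1$-far from $z$;*

*(b) at most $2(2s)^{n-1}$ terms, each safe or $s$-far from $z$;*

*(c) at most $2(U+1)^{n-1}$ terms, all safe.*

*Proof* (a) On $B_0$ we have $\pi^\top(y-z)\le0$, so $B_0$ is safe in both cases of Step 1. The other terms are $1$-far.

(b) Split $y_1$ into the $2s-1$ values with $|y_1-z_1|<s$ and two outer intervals. For each single value, split $y_2$ in the same way, and continue through $y_{n-1}$. The outer terms are $s$-far.

Each remaining term fixes $y_1,\dots,y_{n-1}$ at integers. Within it, the values of $y_n$ at points of $P$ with $h>0$ form an interval that contains no integer. One split on $y_n$ therefore gives two safe terms. The total number of terms is at most $2\sum_{j=0}^{n-1}(2s-1)^j\le2(2s)^{n-1}$.

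(c) Split each of $y_1,\dots,y_{n-1}$ into its $U+1$ values, and finish as in (b). ∎

For $k\ge n+1$, put

$$s(n,k)=\max\Big\{1,\Big\lfloor\tfrac12(k/2)^{1/(n-1)}\Big\rfloor\Big\}\ \ge\ \tfrac18k^{1/(n-1)}.\tag{4}$$

By Proposition 2, each $z$ has a tree disjunction with at most $k$ terms, each safe or $s(n,k)$-far from $z$. We combine these disjunctions using the tangent planes of a concave quadratic at the integer points.

**Proposition 3** *Let $k\ge n+1$, $s=s(n,k)$ and $\theta=\big(1+s^2/(nU^2)\big)^{-1}$. Then $h\le2\Gamma\theta^t$ on $P^t$.*

*Proof* Let $V=nU^2/2$. For each $z\in\{0,\dots,U\}^n$ define

$$\ell_z(y)=V+\sum_{j=1}^n\big[y_j(U-y_j)+(y_j-z_j)^2\big],$$

which is affine in $y$. On $[0,U]^n$ we have

$$\Psi(y):=\min_z\ell_z(y)=V+\sum_{j=1}^n\big[y_j(U-y_j)+\operatorname{dist}(y_j,\mathbb Z)^2\big],\qquad V\le\Psi\le2V.$$

Put $\alpha_t=\Gamma\theta^t/V$. We show by induction that $h\le\alpha_t\Psi$ on $P^t$, which proves the proposition. The case $t=0$ follows from $\Psi\ge V$.

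Assume the claim for $t$. Fix $z$ and its disjunction, and let $w\in P^t$ lie in one of the terms. If the term is safe, then $h(w)\le0\le\alpha_{t+1}\ell_z(y)$.

If the term is $s$-far, then $a=|y_j-z_j|\ge s$ for some $j$. Since $z_j\pm s$ are integers, $\operatorname{dist}(y_j,\mathbb Z)\le a-s$. Hence

$$\ell_z(y)-\Psi(y)\ge a^2-(a-s)^2\ge s^2.$$

As $\Psi\le2V$, this gives $\Psi(y)\le\theta\ell_z(y)$, and so $h(w)\le\alpha_t\Psi(y)\le\alpha_{t+1}\ell_z(y)$.

Thus the linear inequality $h\le\alpha_{t+1}\ell_z$ holds on every term, and therefore on $P^{t+1}$. Taking the minimum over $z$ completes the induction. ∎

For a given $h$, this proof uses at most $(U+1)^n$ cuts per round, and the same disjunctions in every round.

### 3.2 Convexification using two terms

With fewer terms we obtain a slower rate, whose constant depends on the data. It is a quantitative form of the convergence theorem of [15].

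**Proposition 4** *There is $L\ge0$, depending on $P$ and $h$, such that $h\le LnU^2/(2t)$ on $P^t$ for all $k\ge2$ and $t\ge1$.*

*Proof* Let $\Delta(y)=\max_j\operatorname{dist}(y_j,\mathbb Z)$. The maximum of $h$ at fixed $y$ is a polyhedral, hence Lipschitz, function on the projection of $P$. It is nonpositive at the integer points of that projection. The other integer points lie at a positive distance from the projection. Hence $h\le L\Delta(y)$ on $P$ for some $L\ge0$.

Let $\varphi(y)=\sum_jy_j(U-y_j)$, so that $0\le\varphi\le nU^2/4$. We show by induction that $th\le2L\varphi$ on $P^t$. This is trivial for $t=0$.

Take $w\in P^{t+1}$, an index $j$ attaining $\Delta(y)$, and $a=\lfloor y_j\rfloor$. Then $w$ is the mean of a random point of $P^t$ whose $y$-part $Y$ satisfies $Y_j\le a$ or $Y_j\ge a+1$. From $\mathbf E[(Y_j-a)(Y_j-a-1)]\ge0$ we get

$$\operatorname{Var}Y_j\ge(y_j-a)(a+1-y_j)\ge\Delta(y)/2.$$

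Therefore

$$th(w)\le2L\,\mathbf E\varphi(Y)\le2L\varphi(y)-L\Delta(y)\le2L\varphi(y)-h(w).\qquad∎$$

We now return to recourse functions.

**Proposition 5** *Let A1–A3 hold, and fix $Q$ and $\omega$. The following hold uniformly on $D(Q)$.*

*(a) If $k\ge n+1$, then $\bar f_Q-f_Q^t\le2\Gamma(Q,\omega)\theta^t$, with $\theta$ as in Proposition 3.*

*(b) If $k\ge2(U+1)^{n-1}$, then $f_Q^1=\bar f_Q$.*

*(c) If $k\ge2$, then $\bar f_Q-f_Q^t=O(1/t)$, with a constant depending on the instance.*

*Proof* Write $\bar f_Q$ as the maximum of finitely many affine functions $a_i(x)$. Each function $h_i=a_i(x)-g(\omega)^\top y-g'(\omega)^\top v$ is nonpositive on $\mathcal Z(Q,\omega)_I$ and at most $\Gamma(Q,\omega)$ on $\mathcal Z(Q,\omega)$. Apply Propositions 3, 2(c) and 4 to each $h_i$. ∎

Averaging (a) over the scenarios shows that the node bound converges at the rate $\theta$ as well. This rate does not depend on the number of scenarios, the first-stage variables, the continuous recourse variables or the coefficients.

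## 4 Limits of disjunctions with few terms

All lower bounds come from the slab

$$P=\{y\in B:\ 0\le\mathbf 1^\top y\le\delta\},\qquad0<\delta\le\tfrac12,\tag{5}$$

where $B\subset\mathbb R^n$ is a bounded box. Its integer points form the set $S=\{z\in B\cap\mathbb Z^n:\mathbf 1^\top z=0\}$, and they satisfy every cut. We call $\mathbf 1^\top y$ the *height* of $y$.

Say that a disjunction *pins* $z\in\mathbb Z^n$ if none of the segments $[z,z+e_i]$, $i=1,\dots,n$, is contained in a term.

**Proposition 6** *A disjunction with $k$ terms pins at most $k$ points. It pins no point if $k\le n$, or if it is a tree disjunction of depth less than $n$.*

*Proof* A pinned point is the upper corner of any term containing it, which proves the first claim.

If $k\le n$, some term contains two of the points $z,z+e_1,\dots,z+e_n$. A box containing $z+e_i$ and $z+e_j$ with $i\ne j$ also contains $z$. So the term contains one of the segments.

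In a tree of depth less than $n$, the leaf containing $z$ leaves some coordinate unrestricted. ∎

### 4.1 Disjunctions that pin no point

**Proposition 7** *Let $B=[-m,m]^n$ with $m\ge2$, let $A_0=(m-1)^2$, and let $0<\gamma\le\delta$. After $t$ rounds of cuts from disjunctions that pin no point, the relaxation of (5) contains*

$$\gamma\,(1-4\gamma t/A_0)_+\,e_n.$$

*In particular, for $t\ge1$ it contains $\gamma'e_n$ with $\gamma'=\min\{\delta/2,\ A_0/(16t)\}$.*

*Proof* Let $P_t$ be the relaxation after $t$ rounds. For $z\in S$ put

$$G_t(z)=\gamma\Big(1-\frac{\|z\|_2^2+4\gamma t}{A_0}\Big)_+.$$

We show by induction that $z+G_t(z)e_n\in P_t$ for all $z\in S$. This is clear when $t=0$ or $G_t(z)=0$.

Assume the claim for $t$, and write $\hat z=z+G_t(z)e_n$. Fix a disjunction $\mathcal D$ and a point $z\in S$ with $G_{t+1}(z)>0$. Then $\|z\|_\infty\le m-2$.

For $l=1,\dots,n$, let $z^l=z+e_n-e_l$, and choose $i(l)$ such that $[z^l,z^l+e_{i(l)}]$ lies in a term. Let $u^l=z+e_{i(l)}-e_l$. Both $z^l$ and $u^l$ belong to $S$. Since $0\le G_t\le\gamma$, there is $\lambda_l\in[0,\gamma]$ with

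$$\lambda_l=(1-\lambda_l)G_t(z^l)+\lambda_lG_t(u^l).$$

It follows that

$$(1-\lambda_l)\hat z^l+\lambda_l\hat u^l=z^l+\lambda_le_{i(l)}.\tag{6}$$

The left side lies in $P_t$ and the right side lies in a term. So this point belongs to $(P_t)_{\mathcal D}$.

Consider the Markov chain on $\{1,\dots,n\}$ that moves from $l$ to $i(l)$ with probability $\lambda_l$, and to $n$ otherwise. Let $I,I'$ be consecutive states under a stationary distribution, and let $Y=z+e_{I'}-e_I$. Given $I=l$, the mean of $\hat Y$ is the point (6). Hence $\mathbf E\hat Y\in(P_t)_{\mathcal D}$.

Stationarity gives $\mathbf EY=z$ and $\Pr(I\ne n)=\Pr(I'\ne n)\le\gamma$. Therefore

$$\mathbf E\|Y\|_2^2-\|z\|_2^2=\mathbf E\|Y-z\|_2^2=2\Pr(I\ne I')\le4\gamma.$$

Thus $\mathbf E\hat Y=z+\mathbf E[G_t(Y)]e_n$ with $\mathbf E\,G_t(Y)\ge G_{t+1}(z)$. Since $z\in(P_t)_{\mathcal D}$, convexity gives $z+G_{t+1}(z)e_n\in(P_t)_{\mathcal D}$. This completes the induction.

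Now take $z=0$. For the last statement, take $\gamma=\min\{\delta,A_0/(8t)\}$. ∎

### 4.2 Disjunctions that pin few points

Say that a convex set *has height $\eta$ at $z\in S$* if it contains $z$ and all the points $z+\eta e_j$, $j=1,\dots,n$. Suppose that $z+[-1,1]^n\subseteq B$, that $P^t$ has height $\eta$ at $z$, and that $\mathcal D$ does not pin $z$. Then $z+\eta e_i\in(P^t)_{\mathcal D}$ for some $i$. Moreover $z+e_j-e_i\in S$ for every $j$, and

$$\frac1{1+\eta}(z+\eta e_i)+\frac\eta{1+\eta}(z+e_j-e_i)=z+\frac\eta{1+\eta}e_j.\tag{7}$$

Hence $(P^t)_{\mathcal D}$ has height $\eta/(1+\eta)$ at $z$. At a pinned point we shall average two unpinned points instead.

**Proposition 8** *Let $0\in S_0\subseteq S$, and suppose that $2z\in B$ and $z+[-1,1]^n\subseteq B$ for all $z\in S_0$. Let $q$ be a positive semidefinite quadratic form and $\Lambda\ge1$ an integer. Suppose that for each $z\in S_0$ with $q(z)<1$ there are $k+1$ pairwise disjoint pairs $\{z+u,z-u\}\subseteq S_0$ with $q(u)\le1/(2\Lambda)$. Then $P^t$ has height*

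$$8^{-\lceil t/\Lambda\rceil}\min\{\delta,1/(2\Lambda)\}$$

*at $0$.*

*Proof* Initially $P$ has height $\delta$ throughout $S_0$. Suppose that $P^{t_0}$ has height $\gamma\le1/(2\Lambda)$ throughout $S_0$. It suffices to show that $P^{t_0+\Lambda}$ has height $\gamma/8$ throughout $S_0$.

We claim that $P^{t_0+i}$ has height

$$\eta_i(z)=\gamma(1+\gamma)^{-i}\Big(1-q(z)-\frac i{2\Lambda}\Big)_+$$

at each $z\in S_0$. This holds for $i=0$, and it is trivial when $q(z)\ge1$.

Assume the claim for $i$. Fix $z$ with $q(z)<1$ and a disjunction $\mathcal D$ with at most $k$ terms. By Proposition 6, one of the pairs $z\pm u$ contains no pinned point. By (7) and $\eta_i\le\gamma$, the set $(P^{t_0+i})_{\mathcal D}$ has height $\eta_i(z\pm u)/(1+\gamma)$ at $z\pm u$. It therefore has the average of these heights at $z$. That average is at least $\eta_{i+1}(z)$, because

$$\tfrac12\big(q(z+u)+q(z-u)\big)=q(z)+q(u)\le q(z)+1/(2\Lambda).$$

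This proves the claim.

Now $\eta_\Lambda(0)\ge\gamma e^{-1/2}/2\ge\gamma/4$. Each $z\in S_0$ is the midpoint of $0$ and $2z\in S$. So $P^{t_0+\Lambda}$ has height $\gamma/8$ at $z$. ∎

**Proposition 9** *Let $B=[-m,m]^n$ with $m\ge1$. If $k<(2m-1)^{n-1}/n$, then $P^t$ has positive height at $0$ for every $t$.*

*Proof* Let $S^\circ=\{z\in S:\|z\|_\infty\le m-1\}$. Zero is the most frequent coordinate sum on $\{1-m,\dots,m-1\}^n$, since convolutions of symmetric unimodal sequences are symmetric and unimodal. There are at most $n(2m-1)$ possible sums. Hence $|S^\circ|\ge(2m-1)^{n-1}/n>k$.

Suppose that $P^t$ has height $\eta>0$ throughout $S^\circ$. Any $\mathcal D$ with at most $k$ terms leaves some $z\in S^\circ$ unpinned, so (7) applies at $z$.

For $z'\in S^\circ$, the point $z''=z'+(z'-z)/(2m)$ lies in $\{y\in B:\mathbf 1^\top y=0\}$. This polytope is integral, so it equals $\operatorname{conv}S$. Since $z'=(z+2mz'')/(2m+1)$, the set $(P^t)_{\mathcal D}$ has height $\eta/((1+\eta)(2m+1))$ at $z'$. This value does not depend on $\mathcal D$, and induction completes the proof. ∎

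### 4.3 The worst-case number of rounds

Let $\rho(n,U,k,\epsilon)$ be the least $t$ such that $\bar f_Q-f_Q^t\le\epsilon\,\Gamma(Q,\omega)$ on $D(Q)$, for all nodes and scenarios of all instances satisfying A1–A3. Put $\rho=\infty$ if there is no such $t$.

**Theorem 1** *Let $n\ge2$, $U\ge4$ and $k\ge2$. There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) If $k\le n$, then $\rho=\infty$ for every $\epsilon<1$.*

*(b) If $k\ge n+1$ and $0<\epsilon<1$, then $\rho\le\lceil2nU^2\ln(2/\epsilon)\rceil$. If $k=n+1$, $n\ge10$ and $0<\epsilon\le1/64$, then also $\rho\ge c_0nU^2\ln(1/\epsilon)$.*

*(c) If $n+1\le k\le(U/(34n))^{n-1}$ and $0<\epsilon\le1/64$, then*

$$\frac{c_0}{n^2}\,\frac{U^2}{k^{2/(n-1)}}\ln\frac1\epsilon\ \le\ \rho\ \le\ C_0n\,\frac{U^2}{k^{2/(n-1)}}\ln\frac1\epsilon.$$

*(d) If $k<(U-2)^{n-1}/n$, there is an instance with $f_Q^t\ne\bar f_Q$ for every $t$. If $k\ge2(U+1)^{n-1}$, then $f_Q^1=\bar f_Q$ on every instance.*

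*Proof* The upper bounds follow from Proposition 5, from (4), and from $\ln(1+a)\ge a/2$ for $0\le a\le1$.

For the lower bounds, let $m=\lfloor U/2\rfloor$ and $B=[-m,m]^n$. Take a single first-stage point, and let the second stage minimize $-\mathbf 1^\top y$ over the integer points of (5). Then $\bar f_Q=0$ and $\Gamma=\delta$, and the gap after $t$ rounds is the largest height of a point of $P^t$.

For (a), Propositions 6 and 7 with $\gamma=\delta$ show that the relative gap is at least $1-4\delta t/A_0$. Let $\delta\to0$. For (d), use Proposition 9 and $2m-1\ge U-2$.

For (b) and (c), we apply Proposition 8 with $S_0=\{z\in S:\|z\|_\infty\le m/2\}$ and $\delta=1/(2\Lambda)$. It gives a relative gap of at least $8^{-\lceil t/\Lambda\rceil}$. For $\epsilon\le1/64$ this yields $\rho\ge\frac12\Lambda\log_8(1/\epsilon)$. It remains to choose $q$ and $\Lambda$.

For (b), put

$$\mu=\lfloor m/2\rfloor\ge U/7,\qquad q(z)=\frac{2\|z\|_2^2}{n\mu^2},\qquad\Lambda=\lfloor n\mu^2/8\rfloor\ge1.$$

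If $q(z)<1$, then more than $n/2$ coordinates satisfy $|z_j|<\mu$. The vectors $u=e_i-e_j$, with $i<j$ among these coordinates, give at least $(n^2-1)/8\ge n+2$ disjoint pairs in $S_0$. They satisfy $q(u)=4/(n\mu^2)\le1/(2\Lambda)$.

For (c), put

$$r_0=\lfloor k^{1/(n-1)}\rfloor+1,\qquad q(z)=\frac{16\|z\|_2^2}{m^2},\qquad\Lambda=\Big\lfloor\frac{m^2}{32n^2r_0^2}\Big\rfloor.$$

Since $m\ge U/3$ and $r_0\le2k^{1/(n-1)}$, the bound on $k$ gives $\Lambda\ge1$ and $\Lambda\ge U^2/(2304\,n^2k^{2/(n-1)})$.

Take all $u$ with $u_1,\dots,u_{n-1}\in\{1,\dots,r_0\}$ and $\mathbf 1^\top u=0$. There are $r_0^{n-1}>k$ of them. Each has $\|u\|_2\le nr_0\le m/4$ and $q(u)\le1/(2\Lambda)$. If $q(z)<1$, then $\|z\|_\infty<m/4$, so the pairs $z\pm u$ lie in $S_0$. They are disjoint because $u_1>0$. ∎

## 5 Trading terms for first-stage nodes

In the instances just used, the first stage plays no part. We now study a family in which first-stage branching can replace terms. There is one scenario, $c=0$, and $x\in\{0,\dots,M\}^{n-1}$. The recourse function is

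$$f(x)=\min\Big\{\sum_{j<n}v_j-\sum_{j\le n}y_j:\ \ 0\le\mathbf 1^\top y\le\tfrac12,\ \ |y_j-x_j|\le v_j\le1\ \ (j<n)\Big\},\tag{8}$$

where $y_j\in\{0,\dots,M\}$ for $j<n$, and $y_n\in\{-(n-1)M,\dots,0\}$.

Rounding $x$ gives a feasible solution, so A3 holds. Also $f\ge0$, with equality at integer $x$. Thus the optimal value is zero, and $\bar f_Q=0$ on every box $Q$ with integer bounds.

Say that $Q$ is *certified* if $f_Q^t(x)\ge-\epsilon$ at all integer $x\in Q$. Let $N$ be the least number of leaves in a first-stage tree, built by splitting variables, whose leaves are all certified. By Proposition 1, any ABC run that proves the lower bound $-\epsilon$ with at most $t$ rounds on each path has at least $N$ leaves.

Two facts about (8) will be needed.

**Proposition 10** *Let $Q\subseteq[0,M]^{n-1}$ have integer bounds, and let $J\subseteq\{1,\dots,n-1\}$.*

*(a) Suppose that $Q$ fixes $x_j$ for every $j\notin J$. Then the cost is nonnegative at every point of $\mathcal Z(Q)$ at which $y_j$ is integer for all $j\in J\cup\{n\}$. If $J=\emptyset$, one two-term split makes the cost nonnegative.*

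*(b) Suppose that $J\ne\emptyset$ and that $a\in Q$ is an integer point. Let $m_j\ge1$, $j\in J\cup\{n\}$, be integers with $a\pm m_je_j\in Q$ for $j\in J$, and $m_n\le\sum_{j\in J}m_j$. Let $P$ be the slab (5) in the coordinates $J\cup\{n\}$, with $B=\prod_j[-m_j,m_j]$ and $\delta=1/2$. If $\gamma e_n\in P^t$, then $f_Q^t(a)\le-\gamma$.*

*Proof* (a) Let $\xi=\sum_{j<n,\,j\notin J}(y_j-x_j)$ and $\nu=\mathbf 1^\top y-\xi$. Then $\nu$ is an integer, and the cost is at least $|\xi|-\mathbf 1^\top y$. If $\nu\le0$, this is at least $|\xi|-\xi\ge0$. If $\nu\ge1$, then $\xi\le-1/2$, and the cost is at least $1/2-1/2=0$. When $J=\emptyset$, these two cases form a split on $y_n$.

(b) Extend $z\in P$ by zeros. Map it to the point with $x_j=y_j=a_j+z_j$ for $j<n$, $y_n=z_n-\mathbf 1^\top a$, and $v=0$. This affine map sends $P$ into $\mathcal Z(Q)$. Every disjunction pulls back to one with no more terms. By induction the map sends $P^t$ into $\mathcal Z(Q)^t$. The image of $\gamma e_n$ has $x=a$ and cost $-\gamma$. ∎

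**Theorem 2** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $n\ge2$, $M\ge1$, $k\ge2$, $0<\epsilon\le\epsilon_0$, and*

$$8n^3\ln(1/\epsilon)\le t\le\epsilon^{-1/2}.$$

*Put $\tau=t/\ln(1/\epsilon)$ and $d=\min\{k-2,\ n-1\}$. Then, for problem (8),*

$$N=\Theta\Big(M^{\,n-1-d}\,\max\Big\{1,\ \frac{M^d}{k\,\tau^{d/2}}\Big\}\Big),\tag{9}$$

*with constants depending only on $n$.*

*Proof* We begin with the upper bound. If $d=0$, enumerate all $x$ and use Proposition 10(a).

Otherwise, let $s=s(d+1,k)$, which is defined because $k\ge d+2$. Put

$$b_0=\big\lfloor s\sqrt{\tau/(2n^3)}\big\rfloor-2\ge0.$$

Fix each of $x_{d+1},\dots,x_{n-1}$ at single values. Split each of $x_1,\dots,x_d$ into intervals of length at most $b_0$. On a resulting leaf, each of $y_1,\dots,y_d,y_n$ lies in an integer interval of length $n(b_0+2)$.

By Proposition 10(a), we may apply Proposition 3 to these $d+1$ variables, with $h$ equal to minus the cost and $\Gamma=1/2$. The choice of $b_0$ gives $\theta^{-1}\ge1+2/\tau$. Hence on the whole leaf

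$$f_Q^t\ge-(1+2/\tau)^{-t}\ge-e^{-t/\tau}=-\epsilon.$$

There are $(M+1)^{n-1-d}\lceil(M+1)/(b_0+1)\rceil^d$ leaves. By (4), $b_0+1\ge\frac1{24}k^{1/d}\sqrt{\tau/(2n^3)}$. This proves the upper bound.

For the lower bound, we estimate the number of integer points in a certified box $Q$. Let $m_j$ be half the length of its $j$th side, rounded down. That side contains at most $2m_j+2$ integers. Choose an integer point $a$ with $a\pm m_je_j\in Q$ for all $j$.

First, at most $d$ indices have $m_j\ge2$. Otherwise there are $k-1$ such indices, and Proposition 10(b) applies to a slab in $[-2,2]^k$. In dimension $k$, a disjunction with at most $k$ terms pins no point. Proposition 7 then gives

$$f_Q^t(a)\le-\frac1{16t}\le-\frac{\sqrt\epsilon}{16}<-\epsilon,$$

a contradiction.

Next, put

$$\Lambda=\lceil6\tau\rceil,\qquad\beta=\sqrt{32n\Lambda},\qquad J=\{j<n:m_j\ge\beta\},\qquad r_j=\lfloor m_j/\beta\rfloor.$$

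We claim that $\prod_{j\in J}r_j\le k$. Suppose not, so that $J\ne\emptyset$. Consider the slab of Proposition 10(b) with $m_n=\sum_{j\in J}m_j$, and let

$$S_0=\{z\in S:|z_j|\le m_j/2\text{ for }j\in J\},\qquad q(z)=16\sum_{j\in J}(z_j/m_j)^2.$$

Every $z\in S_0$ has $2z\in B$ and is at distance at least one from the boundary of $B$.

Take all $u$ with $u_j\in\{1,\dots,r_j\}$ for $j\in J$ and $\mathbf 1^\top u=0$. There are more than $k$ of them, and $q(u)\le16n/\beta^2=1/(2\Lambda)$. If $q(z)<1$, then $|z_j|$ and $|u_j|$ are at most $m_j/4$ for $j\in J$. So the pairs $z\pm u$ are disjoint and lie in $S_0$.

Now $t/\Lambda\le\frac16\ln(1/\epsilon)$ and $\Lambda\le7\tau\le7\epsilon^{-1/2}$. Propositions 8 and 10(b) give

$$-f_Q^t(a)\ge\frac{8^{-\lceil t/\Lambda\rceil}}{2\Lambda}\ge\frac{\epsilon^{(\ln8)/6+1/2}}{112}>\epsilon,$$

provided that $\epsilon_0$ is small, since the exponent is below $0.85$. This contradiction proves the claim.

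A side with $j\in J$ contains at most $6\beta r_j$ integers. Any other side with $m_j\ge2$ contains at most $6\beta$, and each remaining side contains at most $4$. Since at most $d$ sides have $m_j\ge2$, the box $Q$ contains at most

$$4^{n-1}\min\{(M+1)^d,\ k(6\beta)^d\}$$

integer points. The leaves must cover $(M+1)^{n-1}$ points, and $\beta\le\sqrt{224\,n\tau}$. This gives the lower bound. ∎

Formula (9) has two regimes. For $k\le n+1$ it reads

$$N=\Theta\big(M^{n-1}/\min\{M,\sqrt\tau\}^{k-2}\big).$$

With two terms, essentially every first-stage point must be enumerated, however $t$ is chosen in the stated range. Once $\tau\ge M^2$, each further term saves a factor of order $M$.

For $k\ge n+1$, the product $Nk\,\tau^{(n-1)/2}$ is of order $M^{n-1}$ until the tree has bounded size.

## 6 Illustrative examples

*Example 1* Maximize $y_1+y_2$ over the integer points of the triangle with vertices $(-1,1)$, $(1,-1)$ and $(a,a)$, starting from $a=1/2$. The optimal value is $0$.

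Among the two-term splits, only those at $0<y_1<1$ and $0<y_2<1$ remove any point. The first replaces the apex by $(0,2a/(1+a))$, and the second replaces it by the mirror image of that point. The two resulting triangles intersect in a triangle of the original form, with $a$ replaced by $a/(1+2a)$. Hence $1/(2a)$ increases by one per round, and the gap after $t$ rounds is exactly $1/(t+1)$.

Algorithm 1 at $z=0$ gives the three terms

$$y_1\ge1,\qquad(y_1\le0,\ y_2\ge1),\qquad(y_1\le0,\ y_2\le0).$$

They close the gap in one round.

*Example 2* The previous example has several optimal solutions. With parametric cuts, slow convergence needs no such ties.

Consider the root $Q$ of (8), with $M=2m\ge4$, $k\le n$ and $a=(m,\dots,m)$. At each fixed integer $x$, the second stage has a unique optimal solution, and one two-term split proves its optimality (Proposition 10(a)). Nevertheless, Propositions 6, 7 and 10(b) give

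$$\bar f_Q(a)-f_Q^t(a)\ge\min\Big\{\frac14,\ \frac{(m-1)^2}{16t}\Big\}.$$

By Proposition 5(c), the order $1/t$ is exact. The same lower bound holds if all trees of depth less than $n$ are allowed, and hence for breadth-first trees with up to $2^{n-1}$ leaves.

The bound also persists on an open set of costs. Let the cost be $g^\top y+g'^\top v$ with $g_n<0$ and $g_j'>|g_j-g_n|$ for $j<n$. Then $\bar f_Q(x)=\sum_{j<n}(g_j-g_n)x_j$, and the same surviving point gives the displayed gap multiplied by $|g_n|$. It is the freedom of $x$ within its box that creates the face along which the random walk moves.

## 7 Conclusion

Finite convergence is an expensive reason for using multi-term disjunctions, since in the worst case it requires order $U^{n-1}$ terms for fixed $n$. Linear convergence is much cheaper. It is guaranteed with $n+1$ terms, at a rate independent of the data, and it can fail with $n$. The required disjunction is a single path whose orientation comes from one linear program. This gives a reason to prefer deep trees when a second-stage tree must be truncated. On the family (8), Theorem 2 also measures how much first-stage branching is needed to replace each missing term.

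Two questions remain open. The bounds in Theorem 1(c) differ by a factor of order $n^3$, and we have matched the dependence on $n$ only for $k=n+1$. Our upper bounds also count rounds that may contain $(U+1)^n$ cuts for each Benders' cut. It would be useful to know how many cuts a sequential method based on Algorithm 1 needs.
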